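# Estimating the Noise Level in Nonparametric Mixture of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the noise variance $\sigma^2$ can be estimated in a mixture of linear regressions whose mixing distribution is an arbitrary probability measure on a ball of radius $R$. The answer depends on whether the covariates lie on a quadric $x^\top Ax=1$, as they do whenever the intercept is random. If they do, the minimax risk has order $\log\log n/\log n$, and for continuous designs we find the exact constant $R^2/(4\|A\|)$. If they do not, the rate is $n^{-1/2}$. In that case we prove, for continuous designs and every non-singular mixing distribution, that the joint nonparametric maximum likelihood estimator of $\sigma^2$ is asymptotically normal and efficient, and that so is the cross-validation estimator of Jiang and Guntuboyina. The same holds for coefficients common to all observations. The efficiency proof needs no formula for the efficient score. It rests on a regularity theorem for the projection onto the tangent space of the mixture model.

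## 1 Introduction

In a mixture of linear regressions, each observation has its own coefficient vector. Allowing some coefficients to be shared, the model for a response $Y$ and covariates $(X,W)\in\mathbb R^p\times\mathbb R^q$ is
$$Y=X^\top\beta+W^\top\gamma+\sigma\epsilon,\qquad \beta\sim G,\quad \epsilon\sim N(0,1),\tag{1}$$
with $(X,W)$, $\beta$ and $\epsilon$ independent. We allow $q=0$. Writing $v=\sigma^2$, $\theta=(\gamma,v)$, and $\phi$ for the standard normal density, the conditional density of $Y$ is
$$f^{G,\theta}(z)=\int\frac1\sigma\,\phi\Big(\frac{y-x^\top\beta-w^\top\gamma}{\sigma}\Big)\,dG(\beta),\qquad z=(x,w,y).$$

Jiang and Guntuboyina (2021) studied the nonparametric maximum likelihood estimator (NPMLE) of $G$ when $q=0$ and $\sigma$ is known. For compactly supported $G$, they proved that it estimates the conditional density at the squared Hellinger rate $(\log n)^{p+1}/n$. In their computations they choose $\sigma$ by cross-validation, and they propose the shared coefficients $\gamma$ as a form of regularization. Their theory covers neither step.

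Both $X^\top\beta$ and $\sigma\epsilon$ are unobserved, and the law of $\beta$ is unspecified. It is therefore not clear that the data can separate heterogeneity from noise. This paper determines how accurately $\sigma$ can be estimated, and how close cross-validation comes to that accuracy.

We call the design *quadric* if there is a symmetric matrix $A$ such that
$$X^\top AX=1\quad\text{almost surely.}\tag{2}$$
This happens when $X$ contains an intercept, a full set of proportions, or a sine and cosine pair, and when $X$ is normalized to unit length. It cannot happen when the support of $X$ contains an open set.

For quadric designs, the minimax risk for $\sigma^2$ is logarithmic. We find its exact constant for continuous designs, and we show that cross-validation is then within a factor of two of optimal. For all other designs the rate is parametric. There, under mild conditions, cross-validation and maximum likelihood both attain the semiparametric information bound and both satisfy a Wilks theorem.

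Section 2 defines the estimators. Section 3 states the results and compares them with earlier work. Section 4 discusses consequences and open problems. All proofs are in Appendix A.

## 2 Estimators and Assumptions

We observe i.i.d. $z_1,\dots,z_n$ from (1) with parameters $(G^*,\theta^*)$. We write $f^*$ for the true conditional density and $P^*$ for the law of $z_1$. The following assumptions are in force throughout.

1. $G^*$ belongs to the set $\mathcal P(K)$ of probability measures on $K=\{\beta:\|\beta\|\le R\}$.
2. $\theta^*$ belongs to $\Theta=\Gamma\times[v_0,v_1]$, where $\Gamma$ is a closed ball and $0<v_0<v_1$.
3. The law $\mu$ of $(X,W)$ is supported in a ball of radius $B$ about the origin and has a nonsingular second moment matrix.

The sharper results also need the directions of $X$ to have a continuous component:

**(AC)** If $U$ is uniform on $[0,1]$ and independent of $X$, the law of $UX$ is not singular with respect to Lebesgue measure.

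This holds if $X$ has a density, if $X=(1,X')$ where $X'$ has a density, or if $X$ has a density on a sphere. It also holds for $p=1$. Under (AC), the matrix in (2) is unique.

Let $\hat G_\theta$ be any maximizer of $\sum_i\log f^{G,\theta}(z_i)$ over $\mathcal P(K)$, and let $\mathrm{PL}(\theta)$ be the maximum value. The joint maximum likelihood estimator $\hat\theta_{\rm ML}$ maximizes $\mathrm{PL}$ over $\Theta$. These maximizers exist by compactness.

For cross-validation, split the indices into a fixed number $V\ge2$ of folds $D_1,\dots,D_V$ whose sizes differ by at most one. Let $\hat G^{-j}_\theta$ be an NPMLE computed without $D_j$, and put
$$\mathrm{CV}(\theta)=-\sum_{j=1}^V\sum_{i\in D_j}\log f^{\hat G_\theta^{-j},\theta}(z_i).$$
Let $\hat\theta_{\rm CV}$ minimize $\mathrm{CV}$ over $\Theta$ to within $1/n$. For $q=0$ this is the criterion of Jiang and Guntuboyina (2021, Section 4.1), minimized over an interval instead of a grid.

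Finally, let $\hat v_{\rm mid}$ be the average of the smallest and largest values of $v$ in
$$\{\theta\in\Theta:\ \mathrm{PL}(\theta)\ge \mathrm{PL}(\hat\theta_{\rm ML})-(\log n)^{p+4}\}.\tag{3}$$
None of the three estimators uses knowledge of $\mu$.

## 3 Theoretical Accuracy Results

We measure distances between conditional densities by
$$\mathfrak H^2(f,f')=\iint(\sqrt f-\sqrt{f'})^2\,dy\,d\mu.$$
The first result shows that estimating $\theta$ costs at most logarithmic factors in density estimation.

**Proposition 1.** *Let $\hat\theta$ be $\hat\theta_{\rm ML}$ or $\hat\theta_{\rm CV}$. There is a constant $C$, not depending on $(G^*,\theta^*)$, such that with probability at least $1-C/n$,*
$$\mathfrak H^2\big(f^{\hat G_{\hat\theta},\hat\theta},f^*\big)+\|\hat\gamma-\gamma^*\|^2\le C(\log n)^{p+7}/n .$$
*If the design is not quadric, the same bound holds for $|\hat v-v^*|^2$.*

For a fixed design $\mu$, define the minimax risk
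$$\mathfrak R_n=\inf_{\hat v}\ \sup_{G^*\in\mathcal P(K),\,\theta^*\in\Theta}\mathbb E|\hat v-v^*|.$$

**Theorem 1 (Two regimes).** *If the design is not quadric, then $\mathfrak R_n\asymp n^{-1/2}$. If it is quadric, then $\mathfrak R_n\asymp\log\log n/\log n$, and this rate is attained by $\hat v_{\rm ML}$, $\hat v_{\rm CV}$ and $\hat v_{\rm mid}$.*

Our two main theorems make each regime exact. Below, $\|A\|$ is the operator norm, and $A$ may be indefinite.

**Theorem 2 (Exact minimax risk on a quadric).** *Assume (2) and (AC). Then*
$$\mathfrak R_n=(1+o(1))\,\frac{R^2}{4\|A\|}\,\frac{\log\log n}{\log n}.$$
*The maximal risk of $\hat v_{\rm mid}$ is $(1+o(1))\mathfrak R_n$. The maximal risks of $\hat v_{\rm ML}$ and $\hat v_{\rm CV}$ are at most $(2+o(1))\mathfrak R_n$.*

The constant depends on the design only through $\|A\|$. With a random intercept it is $R^2/4$, whatever the number and range of the other continuous covariates.

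For the other regime, let $\dot\ell=\nabla_\theta\log f^{G^*,\theta}|_{\theta=\theta^*}$. Let $\mathcal T$ be the closed linear span of $\{f^{G,\theta^*}/f^*:G\in\mathcal P(K)\}$ in $L^2(P^*)$, and let $\Pi$ be the orthogonal projection onto it. Put
$$\tilde\ell=\dot\ell-\Pi\dot\ell,\qquad \mathcal I=\mathbb E\,\tilde\ell\tilde\ell^\top,\qquad \theta_h=\theta^*+h/\sqrt n .$$

**Theorem 3 (Efficiency of maximum likelihood and cross-validation).** *Suppose that the design satisfies (AC) and is not quadric, that $\theta^*$ is interior to $\Theta$, and that $G^*$ is not singular with respect to Lebesgue measure. Then $\tilde\ell$ is the efficient score for $\theta$, and $\mathcal I$ is nonsingular. For every $b>0$, uniformly in $\|h\|\le(\log n)^b$, both $\mathrm{PL}(\theta_h)-\mathrm{PL}(\theta^*)$ and $\mathrm{CV}(\theta^*)-\mathrm{CV}(\theta_h)$ equal*
$$\frac1{\sqrt n}\sum_{i=1}^nh^\top\tilde\ell(z_i)-\frac12h^\top\mathcal Ih+o_P(1).\tag{4}$$
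*Consequently, for $\hat\theta=\hat\theta_{\rm ML}$ and for $\hat\theta=\hat\theta_{\rm CV}$,*
$$\sqrt n(\hat\theta-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}\tilde\ell(z_i)+o_P(1)\ \Rightarrow\ N(0,\mathcal I^{-1}).$$
*Moreover, $2\{\mathrm{PL}(\hat\theta_{\rm ML})-\mathrm{PL}(\theta^*)\}$ and $2\{\mathrm{CV}(\theta^*)-\mathrm{CV}(\hat\theta_{\rm CV})\}$ converge in law to $\chi^2_{\dim\theta}$.*

*If $v$ is known and $\theta=\gamma$, all these conclusions also hold for quadric designs.*

The theorem requires no smoothness of $G^*$, and it allows atoms alongside an absolutely continuous part. For finite mixtures, the logarithms in Proposition 1 can still be removed from the error in $\theta$.

**Theorem 4 (Finite mixtures).** *Under the assumptions of Theorem 3, but with $G^*$ finitely supported, both $\hat\theta_{\rm ML}-\theta^*$ and $\hat\theta_{\rm CV}-\theta^*$ are $O_P(n^{-1/2})$.*

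**Relation to Existing Results:** Proposition 1 is a standard consequence of the entropy bound of Jiang and Guntuboyina (2021). The $n^{-1/2}$ upper bound in Theorem 1 uses a moment estimator in the manner of Hildreth and Houck (1968).

For $X\equiv1$ and $q=0$, the problem is deconvolution with unknown noise variance. Logarithmic rates were obtained there by Matias (2002) and Butucea and Matias (2005). Kotekal (2024) proved that the minimax order for bounded normal means is $\log\log n/\log n$. We know of no earlier determination of the constant, even in that case. Our lower bound uses Gauss quadrature and the moment expansion of the $\chi^2$ divergence, as in Wu and Yang (2020).

Consistency of joint maximum likelihood in mixture models goes back to Kiefer and Wolfowitz (1956). Van der Vaart (1996) proved efficiency in models, such as errors-in-variables and exponential frailty, whose structure makes the efficient score explicit. Murphy and van der Vaart (2000) derived expansions like (4) for profile likelihoods, assuming that approximately least favorable submodels are available. Model (1) with $X\equiv1$ and known variances was considered by Jiang and Zhang (2010).

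For general $X$, no formula for $\Pi\dot\ell$ is available. Because the error bound for the NPMLE exceeds $n^{-1/2}$ by powers of $\log n$, our argument needs $\Pi\dot\ell$ to be approximated by nuisance scores at a definite rate. Theorem 5 in the appendix supplies this rate, and it is the main new ingredient. The device of moving the estimator slightly toward the truth before perturbing it is taken from Shen (1997). Theorem 4 adapts the moment comparison approach to finite mixtures (Wu and Yang, 2020). Zhang and Volgushev (2026) proved the corresponding parametric rate for the NPMLE in Gaussian location mixtures with known variance.

## 4 Discussion

### 4.1 On the Intercept

The numerical examples of Jiang and Guntuboyina (2021) all have a random intercept, so they fall in the logarithmic regime. Suppose the other covariates have a density. Then moving the intercept from $X$ to $W$ changes the minimax rate for $\sigma^2$ from $\log\log n/\log n$ to $n^{-1/2}$, although every slope remains random.

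When $A$ is positive semidefinite, the difficulty is not confined to special mixing distributions. Suppose $v^*>v_0$ and $G^*$ is supported in the interior of $K$. Rescale the two hypotheses of Section A.3 and convolve both with $G^*$. This gives an alternative that cannot be distinguished from $(G^*,\theta^*)$ and whose variance is smaller by a multiple of $\log\log n/\log n$. Uniformly valid confidence intervals therefore have at least this length, even at finite mixtures.

### 4.2 Unresolved Questions

**Singular $G^*$:** For singular $G^*$ with infinite support, we have only Proposition 1. We do not know whether the logarithms can be removed from the error in $\theta$.

**The factor two:** We do not know whether cross-validation attains the constant in Theorem 2.

**Shared coefficients on a quadric:** Theorem 3 gives efficiency for $\gamma$ on a quadric when $\sigma$ is known. With $\sigma$ unknown, we have only the near-parametric rate.

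## References

Brudnyi, Yu. A. and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Butucea, C. and C. Matias (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.

Hildreth, C. and J. P. Houck (1968). Some estimators for a linear model with random coefficients. *J. Amer. Statist. Assoc.* 63, 584–595.

Jiang, H. and A. Guntuboyina (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Jiang, W. and C.-H. Zhang (2010). Empirical Bayes in-season prediction of baseball batting averages. *IMS Collections* 6, 263–273.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems* 37.

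Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6, 271–292.

Murphy, S. A. and A. W. van der Vaart (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* 25, 2555–2591.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* 24, 862–878.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

Zhang, Y. and S. Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

## Appendix A Proofs

Constants $C,c>0$ may change from line to line. They depend on $\mu,K,\Theta,V$, and from Section A.4 onward also on $(G^*,\theta^*)$. We write $L=\log n$, and $Z$ for an independent standard normal variable. For functions of $z$, $\|\cdot\|$ is the $L^2(P^*)$ norm.

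A *form* is a homogeneous polynomial, and $|P|_1$ is the sum of the absolute coefficients of a polynomial $P$. The Hermite polynomials $H_k(y)=\mathbb E(y+iZ)^k$ satisfy $\mathbb EH_k(Z)H_l(Z)=k!\,1\{k=l\}$ and
$$|H_k(y)|\le(|y|+\sqrt k)^k,\qquad \phi(y-t)=\phi(y)\sum_{k\ge0}t^kH_k(y)/k!.\tag{5}$$

### A.1 Two Preliminary Lemmas

**Lemma 1.** *If a probability measure $\rho$ on $\mathbb R^p$ is not singular, then $|P|_1\le C_\rho^k\int|P|\,d\rho$ for all polynomials of degree at most $k$, where $k\ge1$. Under (AC), $|P|_1\le C^k\|P\|_{L^2(\mu)}$ for all forms $P(x)$ of degree $k$.*

**Proof.** The measure $\rho$ dominates a multiple of Lebesgue measure on some bounded set $E$ of positive volume. By Markov's inequality, $|P|\le C\int|P|\,d\rho$ on a subset $E'$ with at least half that volume. Brudnyi and Ganzburg (1973) proved that
$$\sup_\Omega|P|\le\big(4p\operatorname{vol}\Omega/\operatorname{vol}E'\big)^k\sup_{E'}|P|$$
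for every convex body $\Omega\supset E'$. Take for $\Omega$ a cube containing $E$ and $[-1,1]^p$. Expansion in Chebyshev polynomials gives $|P|_1\le C^k\sup_\Omega|P|$. For the second claim, let $\rho$ be the law of $UX$ and use $|P(UX)|\le|P(X)|$. ∎

By joint convexity of $\mathfrak H^2$ and the formula for two normal laws,
$$\mathfrak H(f^{G,\theta},f^{G,\theta'})\le C\|\theta-\theta'\|.\tag{6}$$

**Lemma 2.** *Let $\varepsilon=\mathfrak H(f^{G,\theta},f^{G',\theta'})$, $\beta\sim G$ and $\beta'\sim G'$. Then $\|\gamma-\gamma'\|\le C\varepsilon$, and there is a function $e(x)$ with $\|e\|_{L^2(\mu)}\le C\varepsilon$ such that*
$$\big|\mathbb E(x^\top\beta)^k-\mathbb E(x^\top\beta'+\sqrt{v'-v}\,Z)^k\big|\le e(x)(Ck)^{k/2}\qquad(k\ge1).\tag{7}$$
*The square root may be imaginary. If the design is not quadric, then $|v-v'|\le C\varepsilon$.*

**Proof.** For densities $f,f'$ on $\mathbb R$, Cauchy–Schwarz gives
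$$\Big|\int\psi\,(f-f')\Big|^2\le2\int\psi^2(f+f')\int(\sqrt f-\sqrt{f'})^2.$$
With $\psi(y)=y$, this bounds the $L^2(\mu)$ norm of $x^\top\mathbb E(\beta-\beta')+w^\top(\gamma-\gamma')$ by $C\varepsilon$. Hence $\|\gamma-\gamma'\|\le C\varepsilon$. By (6) we may now assume $\gamma'=\gamma$, at the price of a constant factor in $\varepsilon$.

Let $e(x)$ be the conditional Hellinger distance, and take $\psi(y)=v^{k/2}H_k((y-w^\top\gamma)/\sqrt v)$. Its two conditional means are the terms in (7), and its second moments are at most $(Ck)^k$ by (5). This proves (7).

For $k=2$, (7) says that the constant $v'-v$ is within $C\varepsilon$ of a quadratic form in $L^2(\mu)$. If the design is not quadric, the constant $1$ is at positive distance from this finite-dimensional space, and the last claim follows. ∎

### A.2 Proof of Proposition 1

Below, $D$ is the full index set, a fold, or the complement of a fold. Put $\Lambda_D(f)=\sum_{i\in D}\log(f/f^*)(z_i)$.

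Let $\mathcal E=\{z:|y|\le C_1\sqrt L\}$. Choose $C_1$ so that, for each fixed $a$ and all large $n$, every model density satisfies $\int_{\mathcal E^c}e^{a|y|}f\,dy\le n^{-4}$. With probability at least $1-n^{-3}$, all observations lie in $\mathcal E$. On $\mathcal E$, all model densities lie between $n^{-C}$ and $C$.

Jiang and Guntuboyina (2021, Theorem 7) show that, for fixed $\theta$, the class $\{f^{G,\theta}\}$ has $\eta$-entropy at most $C\log^{p+1}(1/\eta)$ in the supremum norm. The densities are Lipschitz in $\theta$, so the same bound holds when $\theta$ varies.

We will use classes of functions $g$ that vanish outside $\mathcal E$ and are $n^C$-Lipschitz functions of $\theta$ and of at most two model densities. Such a class has an $n^{-3}$-net with $\exp(CL^{p+1})$ elements. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all its members satisfy
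$$\Big|\sum_{i\in D}\{g(z_i)-\mathbb Eg\}\Big|\le C\Big(\sqrt{nL^{p+1}}\,\|g\|+L^{p+1}\|g\|_\infty+n^{-2}\Big).\tag{8}$$

**Lemma 3.** *With probability at least $1-C/n$, for every $D$ and every model density $f$, writing $\mathfrak H=\mathfrak H(f,f^*)$,*
$$-CL^2\,n\mathfrak H^2-CL^{p+3}\le\Lambda_D(f)\le CL^{p+3}-c\,n\mathfrak H^2 .$$

**Proof.** Let $g=1_{\mathcal E}\log(f/f^*)$ and $u=e^{g/2}-1$. Both $\mathbb Eu^2$ and $-2\mathbb Eu$ equal $\mathfrak H^2+O(n^{-4})$. Since $|g|\le CL$, we have $g^2\le CL^2u^2$ and $0\le2u-g\le CL^2u^2$. Up to $O(n^{-4})$, therefore, $-CL^2\mathfrak H^2\le\mathbb Eg\le-\mathfrak H^2$. Also $\|g\|\le CL\mathfrak H$, so the right side of (8) is at most $|D|\mathfrak H^2/2+CL^{p+3}$. ∎

**Proof of Proposition 1.** We apply the two sides of Lemma 3 in turn. The joint maximum likelihood fit has likelihood at least that of $f^*$, so it satisfies $n\mathfrak H^2\le CL^{p+3}$.

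The same bound holds for each training fit at $\theta^*$. The held-out log-likelihood ratios of these fits therefore sum to at least $-CL^{p+5}$, and by definition so do those at $\hat\theta_{\rm CV}$. Hence the training fits at $\hat\theta_{\rm CV}$ satisfy $n\mathfrak H^2\le CL^{p+5}$.

Each of these fits has full-sample log-likelihood ratio at least $-CL^{p+7}$. So does the full-sample fit at $\hat\theta_{\rm CV}$, which therefore satisfies $n\mathfrak H^2\le CL^{p+7}$. Lemma 2 gives the bounds on $\hat\theta$. ∎

### A.3 Proofs of Theorems 1 and 2

**Lemma 4.** *Fix $r$ and $C_0$. Let $S,S'$ be random variables in $[-r,r]$, and let $\tau>0$. Suppose*
$$|\mathbb ES^k-\mathbb E(S'+\sqrt\tau Z)^k|\le\varepsilon(C_0k)^{k/2}\qquad\text{for all }k\ge1.$$
*Then, uniformly as $\varepsilon\to0$,*
$$\tau\le(1+o(1))\,\frac{r^2}{4}\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

**Proof.** Fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$. It suffices to show that $4m\tau\ge(1+\eta)r^2$ is impossible for small $\varepsilon$. Suppose it holds.

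Let $P$ be the sum of $H_k/\sqrt{k!}$ over even $k\in[m-\sqrt m,m]$, normalized so that $\mathbb EP(Z)^2=1$. The recurrence $y^2H_k=H_{k+2}+(2k+1)H_k+k(k-1)H_{k-2}$ gives $\mathbb EZ^2P(Z)^2=(4+o(1))m$. Thus the even polynomial
$$F(y)=(y^2-r^2)P(y/\sqrt\tau)^2$$
satisfies $\mathbb EF(\sqrt\tau Z)\ge\eta r^2/2$ and $\mathbb EF(S)\le0$.

For every $t$, the product $F(y)\{\cosh(ty/\tau)-\cosh(tr/\tau)\}$ is nonnegative. For $|t|\le r$, it follows that
$$\begin{aligned}\mathbb EF(t+\sqrt\tau Z)&=e^{-t^2/2\tau}\,\mathbb E\big[F(\sqrt\tau Z)\cosh(tZ/\sqrt\tau)\big]\\&\ge e^{-t^2/2\tau}\cosh(tr/\tau)\,\mathbb EF(\sqrt\tau Z)\ \ge\ e^{-2m}\eta r^2/2 .\end{aligned}$$

On the other hand, $\tau^{-1}\le Cm$. For $k\le m$, the absolute coefficients of $H_k(y/\sqrt\tau)/\sqrt{k!}$ therefore sum to at most
$$(\tau^{-1/2}+\sqrt k)^k/\sqrt{k!}\le(Cm)^{k/2}/\sqrt{k!}\le C^m.$$
Hence $|F|_1\le C^m$. As $F$ has degree at most $2m+2$, the hypothesis gives
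$$e^{-2m}\eta r^2/2\le\mathbb EF(S'+\sqrt\tau Z)-\mathbb EF(S)\le\varepsilon(Cm)^{m+1}.$$
This is a contradiction, because $e^{2m}(Cm)^{m+1}=\varepsilon^{-(1-\eta)+o(1)}$. ∎

**Upper bounds on a quadric.** Consider two model densities at Hellinger distance at most $\varepsilon$. Some $x$ with $\|x\|\le B$ has $e(x)\le C\varepsilon$ in (7). Lemma 4 with $r=BR$ then gives
$$|v-v'|\le C\log\log(1/\varepsilon)/\log(1/\varepsilon).$$

Now assume (AC). Choose a unit vector $u_0$ with $|u_0^\top Au_0|=\|A\|$, and label the two densities so that $\tau:=(v'-v)u_0^\top Au_0\ge0$. The function
$$u\mapsto\mathbb E(u^\top\beta)^k-\mathbb E\Big(u^\top\beta'+\sqrt{(v'-v)u^\top Au}\;Z\Big)^k$$
is a form of degree $k$, since only even powers of the root survive. By (2), it equals the difference in (7) at $\mu$-almost every $x$. By Lemma 1, its absolute value at $u_0$ is at most $\varepsilon(Ck)^{k/2}$. Lemma 4 with $r=R$ yields
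$$|v-v'|\le(1+o(1))\frac{R^2}{4\|A\|}\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.\tag{9}$$

For $\varepsilon=n^{-1/2+o(1)}$, the right side of (9) is twice the risk claimed in Theorem 2. With Proposition 1 and the boundedness of $\Theta$, this gives the upper bounds for $\hat v_{\rm ML}$ and $\hat v_{\rm CV}$.

On the event of Lemma 3, for large $n$, the set (3) contains $\theta^*$, and the fits at all its points are within $n^{-1/2+o(1)}$ of $f^*$. The bounds just proved therefore apply to the whole range of $v$ over (3). The error of $\hat v_{\rm mid}$ is at most half that range.

**Lower bound on a quadric.** The Jacobi matrix of the $\chi^2_p$ law has diagonal entries $4i+p$ and off-diagonal entries $2\sqrt{i(i+p/2-1)}$. By Gershgorin's theorem, its Gauss quadrature with $j$ nodes is supported in $[0,8j+2p]$. Let $\zeta\in\mathbb R^p$ be spherically symmetric, with $\|\zeta\|^2$ distributed according to this quadrature. The moments of $\zeta$ agree with those of $N(0,I_p)$ up to degree $4j-1$.

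Write $A=A_+-A_-$ for the decomposition into positive and negative parts. Put $\delta=R^2/\{\|A\|(8j+2p)\}$, and let $G_\pm\in\mathcal P(K)$ be the law of $\sqrt\delta A_\pm^{1/2}\zeta$. We compare $(G_+,v_0)$ with $(G_-,v_0+\delta)$ at a common $\gamma$, and subtract $w^\top\gamma$ from $y$. If $\zeta$ were exactly normal, both hypotheses would give the same centered normal density $g_x$, because (2) implies
$$v_0+\delta x^\top A_+x=v_0+\delta+\delta x^\top A_-x .$$

Let $f_x$ be the actual density under either hypothesis, let $v$ be its noise variance, and let $\phi_v$ be the $N(0,v)$ density. Let $d_k$ be the difference between the $k$th moments of $x^\top\beta$ and of its normal counterpart. Then $d_k=0$ for $k<4j$, and $|d_k|\le(Ck/j)^{k/2}$ for $k\ge4j$. Since $g_x\ge c\phi_v$, Parseval's identity gives, for large $j$,
$$\int\frac{(f_x-g_x)^2}{g_x}\le C\int\frac{(f_x-g_x)^2}{\phi_v}=C\sum_{k\ge4j}\frac{d_k^2}{v^kk!}\le(C/j)^{4j}.$$

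Take $4j\sim(1+\eta)\log n/\log\log n$. The two hypotheses then have $\mathfrak H^2=o(1/n)$, so the total variation distance between the sample laws tends to zero. Hence $\mathfrak R_n\ge(1-o(1))\delta/2$. Letting $\eta\downarrow0$ completes the proof of Theorem 2 and of the quadric case of Theorem 1.

**Designs that are not quadric.** There is a vector $\psi_1$ of linear functions of $(x,w)$ with
$$\mathbb E\psi_1X^\top=0,\qquad\mathbb E\psi_1W^\top=I_q.$$
Normalizing the residual of $1$ after projection onto quadratic forms gives a bounded function $\psi_2(x)$ with
$$\mathbb E\psi_2=1,\qquad\mathbb E\psi_2XX^\top=0.$$
Let $\check\gamma$ be the sample mean of $\psi_1y$, and let $\check v$ be the sample mean of $\psi_2(y-w^\top\check\gamma)^2$. Then $\check\gamma$ is unbiased, and $\check v$ would be unbiased if $\check\gamma$ were replaced by $\gamma^*$. All moments of $y$ are uniformly bounded, so $\mathbb E|\check v-v^*|\le Cn^{-1/2}$. For the lower bound, take $G=\delta_0$ and two variances that differ by $cn^{-1/2}$. ∎

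### A.4 Proof of Theorem 3

Replacing $y$ by $(y-w^\top\gamma^*)/\sigma^*$ and transforming the parameters accordingly, we assume from now on that $\gamma^*=0$ and $v^*=1$. On model densities, $\nabla_\theta$ acts as $(-w\partial_y,\tfrac12\partial_y^2)$.

The functions $\psi_1y$ and $\psi_2(y^2-1)$ have mean zero under every $f^{G,\theta^*}$, so they are orthogonal to $\mathcal T$. Suppose $h^\top\dot\ell\in\mathcal T$, where $h=(h_\gamma,h_v)$. Its inner product with $\psi_1y$ gives $h_\gamma=0$. Its inner product with $\psi_2(y^2-1)$ then gives $h_v=0$. Thus $\mathcal I$ is nonsingular for every $G^*$.

Define
$$s_G=\sqrt n\Big(\frac{f^{G,\theta^*}}{f^*}-1\Big),\qquad Q_D(t)=\frac1{\sqrt n}\sum_{i\in D}t(z_i)-\frac{|D|}{2n}\|t\|^2 .$$
The set $\mathcal S=\{s_G:G\in\mathcal P(K)\}$ is convex, contains $0$, and lies in $\mathcal T$.

**Lemma 5.** *Assume (AC), and let $G^*$ be arbitrary. Fix $b$, and consider all $G$ with $\sqrt n\,\mathfrak H(f^{G,\theta^*},f^*)\le L^b$ and all $\|h\|\le L^b$. Then $\|s_G\|\le CL^b$. With probability tending to one, for all such $G,G',h$ and all $D$,*
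$$\big|\Lambda_D(f^{G,\theta_h})-Q_D(s_G+h^\top\dot\ell)\big|\le n^{-1/3},\tag{10}$$
$$\Big|n^{-1/2}\sum_{i\in D}(s_G-s_{G'})(z_i)\Big|\le CL^{(p+1)/2}\|s_G-s_{G'}\|+n^{-1/3}.\tag{11}$$

Since $\sqrt n\,\mathfrak H(f^{G,\theta^*},f^*)\le\|s_G\|$, the lemma applies to every element of $\mathcal S$ of polylogarithmic norm.

**Proof.** Let $\varepsilon=L^b/\sqrt n$ and $\Delta_k(x)=\int(x^\top\beta)^k\,d(G-G^*)$. For $\|x\|\le B$, Lemmas 1 and 2 give $|\Delta_k(x)|\le\varepsilon(Ck)^{k/2}$. Also $|\Delta_k(x)|\le C^k$. Hence, for each $\eta\in(0,1)$,
$$|\Delta_k(x)|\le\varepsilon^{1-\eta}C^kk^{(1-\eta)k/2}.$$
By (5), for $j=0,1,2$,
$$\frac{|\partial_y^j(f^{G,\theta^*}-f^*)|}{\phi(y)}\le\sum_{k\ge1}\frac{|\Delta_k(x)H_{k+j}(y)|}{k!}\le C_\eta\varepsilon^{1-\eta}\exp\big(C_\eta|y|^{2/(1+\eta)}\big).$$
We have $|\log(f^{G,\theta^*}/\phi)|\le C(1+|y|)$ for every $G$. As $\eta$ is arbitrary, it follows that
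$$|\partial_y^j(f^{G,\theta^*}-f^*)|/f^*\le n^{-1/2+o(1)}\quad\text{on }\mathcal E.\tag{12}$$

In particular, $f^{G,\theta^*}\le2f^*$ on $\mathcal E$, so $\|s_G1_{\mathcal E}\|\le CL^b$. By the choice of $\mathcal E$, $\|s_G1_{\mathcal E^c}\|^2=O(n^{-3})$. This proves the first claim. Since $|s_G|\le n^{o(1)}$ on $\mathcal E$, inequality (11) follows from (8).

Put $t=s_G+h^\top\dot\ell$, and define $r$ by $f^{G,\theta_h}/f^*=1+t/\sqrt n+r$. Between $\theta^*$ and $\theta_h$, the second $\theta$-derivatives of $f^{G,\theta}$ are at most $n^{o(1)}f^*$ on $\mathcal E$. Taylor's formula and (12) therefore give $|t|\le n^{o(1)}$ and $|r|\le n^{-1+o(1)}$ on $\mathcal E$. On that set,
$$\log(f^{G,\theta_h}/f^*)=t/\sqrt n+g+O(n^{-3/2+o(1)}),\qquad g=\big(r-t^2/(2n)\big)1_{\mathcal E}.$$
As $\mathbb Er=0$, we have $\mathbb Eg=-\|t\|^2/(2n)+O(n^{-3})$. By (8), the centered sum of $g$ is at most $n^{-1/2+o(1)}$. This proves (10). ∎

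**Proof of Theorem 3.** Call a quantity *negligible* if it is $O_P(L^{-a})$ for every $a$, uniformly in $\|h\|\le L^b$. Write $\approx$ for equality up to a negligible term.

*Step 1: a feasible perturbation.* Apply Theorem 5 below to each coordinate of $\dot\ell$, with $J=\lceil L^{1/4}\rceil$. It gives a vector function $a_n(\beta)$ with
$$\int a_n\,dG^*=0,\qquad\|a_n\|_\infty\le e^{C\sqrt L},$$
such that $g_n=\mathbb E[a_n(\beta)\mid z]$ is at negligible distance from $\Pi\dot\ell$. Scores for $G$ lie in $\mathcal T$, and the coordinates of $g_n$ are such scores. Hence $\tilde\ell$ is the efficient score.

For $s=s_G$, put
$$s^\pm=(1-n^{-1/3})s\pm h^\top g_n .$$
For large $n$ these functions belong to $\mathcal S$, because they correspond to the probability measures
$$(1-n^{-1/3})G+(n^{-1/3}\pm n^{-1/2}h^\top a_n)G^*.$$

Suppose that $s,s'\in\mathcal S$ have polylogarithmic norms and that $\|s+h^\top g_n-s'\|$ is negligible. We claim that
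$$Q_D(s+h^\top\dot\ell)\approx Q_D(s')+Q_D(h^\top\tilde\ell).\tag{13}$$
Indeed,
$$s+h^\top\dot\ell-(s'+h^\top\tilde\ell)=(s^+-s')+n^{-1/3}s+h^\top(\Pi\dot\ell-g_n).$$
Each term on the right has negligible norm. Each also has a negligible sum $n^{-1/2}\sum_{i\in D}$, by (11) for the first two and by Chebyshev's inequality for the third. Since $s'\perp\tilde\ell$, (13) follows.

*Step 2: the profile likelihood.* Let $\hat s_D(h)\in\mathcal S$ correspond to an NPMLE based on $D$ at $\theta_h$, and let $\lambda_D(h)$ be its log-likelihood ratio. Its likelihood is at least that of $f^{G^*,\theta_h}$. By Lemma 3, (6) and Lemma 5, the norm of $\hat s_D(h)$ is therefore polylogarithmic.

Apply (10) and (13), first with $s=\hat s_D(h)$ and $s'=s^+$, and then with $s'=\hat s_D(0)$ and $s=(s')^-$. Up to negligible terms,
$$\lambda_D(h)=Q_D(\hat s_D(h)^+)+Q_D(h^\top\tilde\ell)\le\lambda_D(0)+Q_D(h^\top\tilde\ell),$$
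$$\lambda_D(h)\ge Q_D(\hat s_D(0)^-+h^\top\dot\ell)=\lambda_D(0)+Q_D(h^\top\tilde\ell).$$
Taking $D$ to be the full sample proves (4) for $\mathrm{PL}$.

*Step 3: cross-validation.* The last two displays also show that $Q_D(\hat s_D(h)^+)\approx Q_D(\hat s_D(0))\approx\lambda_D(0)$. The midpoint of these two functions lies in $\mathcal S$, so its value of $Q_D$ exceeds $\lambda_D(0)$ by at most a negligible amount. From the identity
$$Q_D\Big(\frac{s+s'}2\Big)=\frac{Q_D(s)+Q_D(s')}2+\frac{|D|}{8n}\|s-s'\|^2,$$
we conclude that $\|\hat s_D(h)+h^\top g_n-\hat s_D(0)\|$ is negligible.

Use this with the training set $D_j^c$, and then apply (10) and (13) on the held-out set $D_j$. This gives
$$\Lambda_{D_j}\big(f^{\hat G^{-j}_{\theta_h},\theta_h}\big)-\Lambda_{D_j}\big(f^{\hat G^{-j}_{\theta^*},\theta^*}\big)\approx Q_{D_j}(h^\top\tilde\ell).$$
Summing over $j$ proves (4) for $\mathrm{CV}$.

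*Step 4: the estimators.* By Proposition 1, $\hat h=\sqrt n(\hat\theta-\theta^*)$ is polylogarithmic for both estimators. The quadratic in (4) is maximized at
$$h_0=n^{-1/2}\sum_i\mathcal I^{-1}\tilde\ell(z_i)=O_P(1).$$
Comparing the criterion at $\hat h$ and at $h_0$ gives $(\hat h-h_0)^\top\mathcal I(\hat h-h_0)=o_P(1)$. Both test statistics equal $h_0^\top\mathcal Ih_0+o_P(1)$, and the central limit theorem gives the stated limits.

The assumption that the design is not quadric was used only to localize $\hat v$ and to show that $h_v=0$ in the proof that $\mathcal I$ is nonsingular. Neither is needed when $v$ is known. ∎

### A.5 Proof of Theorem 4

Let $\beta_1,\dots,\beta_N$ be the atoms of $G^*$, and put $F(\beta)=\prod_j\|\beta-\beta_j\|^2$. For each monomial $\beta^\alpha$ of degree $k\ge1$, there is a polynomial $P_\alpha$ of degree at most $2N$ with the same values and gradients at the atoms, and with $|P_\alpha|_1\le C^k$. It can be built from affine multiples of the products $\prod_{l\ne j}\|\beta-\beta_l\|^2$.

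Taylor's formula gives $|\beta^\alpha-P_\alpha|\le C^kF$ on $K$. Since $\int F\,dG^*=0$, Lemmas 1 and 2 imply
$$\Big|\int\beta^\alpha\,d(G-G^*)\Big|\le C^k\max_{|\alpha'|\le2N}\Big|\int\beta^{\alpha'}\,d(G-G^*)\Big|\le C^k\|s_G\|/\sqrt n .$$
By (5),
$$s_G=\sqrt n\sum_{|\alpha|\ge1}e_\alpha\int\beta^\alpha\,d(G-G^*),\qquad e_\alpha=\frac{x^\alpha H_{|\alpha|}(y)\phi(y)}{\alpha!\,f^*}.$$
The $e_\alpha$ have mean zero, and $\sum_{|\alpha|=k}\|e_\alpha\|\le C^k/\sqrt{k!}$. Hence $\sum_\alpha C^{|\alpha|}\,|n^{-1/2}\sum_{i\in D}e_\alpha(z_i)|$ has bounded expectation.

Let $t=s_G+h^\top\dot\ell$. Then $\|t\|\ge\|h^\top\tilde\ell\|\ge c\|h\|$, so $\|s_G\|+\|h\|\le C\|t\|$. There is therefore a variable $\Xi=O_P(1)$ such that, for all $G$, $h$ and $D$,
$$-\Xi\|t\|-\|t\|^2\le Q_D(t)\le\Xi\|t\|-c\|t\|^2.\tag{14}$$

As in Section A.4, expansion (10) applies to all the fits involved. The maximum likelihood fit has $Q_D(t)\ge-o(1)$, so $\|t\|=O_P(1)$ by (14). The same holds for the training fits at $\theta^*$, whose held-out log-likelihood ratios are then $O_P(1)$. Those at $\hat\theta_{\rm CV}$ consequently sum to at least $-O_P(1)$, and (14) gives $\|t\|=O_P(1)$ for each fold. In both cases $\hat h=O_P(1)$. ∎

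### A.6 Regularity Result: Theorem 5 and Its Proof

We keep the normalization $\gamma^*=0$, $v^*=1$. Call $g\in L^2(P^*)$ *smooth* if $y^i\partial_y^j(g\sqrt{f^*})\in L^2(\mu\otimes dy)$ for all $i,j\ge0$. No regularity in the covariates is required.

Put $M=f^*/\phi$ and
$$m=\partial_y\log M=\mathbb E[x^\top\beta\mid z].$$
The $y$-derivatives of $m$ are posterior cumulants of the bounded variable $x^\top\beta$, so each is bounded. Since $\partial_yf^*/f^*=m-y$, the coordinates of $\dot\ell$ are smooth.

**Theorem 5 (Regularity of the tangent projection).** *Let $g$ be smooth.*

*(a) For every $G^*\in\mathcal P(K)$, the projection $\Pi g$ is smooth.*

*(b) Suppose also that $\mathbb Eg=0$, that (AC) holds, and that $G^*$ is not singular. Then there are functions $a_J$, $J\ge1$, with $\int a_J\,dG^*=0$ and $\|a_J\|_\infty\le C^{J^2}$, such that*
$$\big\|\mathbb E[a_J(\beta)\mid z]-\Pi g\big\|=O(J^{-r})\quad\text{for every }r .$$

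The idea is that $\mathcal T$ is invariant under the Ornstein–Uhlenbeck flow in $y$, which simply shrinks $\beta$. The generator of this flow is not self-adjoint in $L^2(P^*)$, but it differs from its adjoint only by lower order terms.

**Proof of (a).** We identify $L^2(P^*)$ with $\mathbb W^0=L^2(\mu\otimes dy)$ through multiplication by $\sqrt{f^*}$. The operator $\mathcal N=-\partial_y^2+y^2/4-1/2$ has eigenfunctions $\varphi_k=H_k\sqrt{\phi/k!}$, with eigenvalues $k$. Let $\mathbb W^j$ be the domain of $(1+\mathcal N)^{j/2}$ in $\mathbb W^0$. Its norm is equivalent to $\sum_{i+l\le j}\|y^i\partial_y^lg\|_{\mathbb W^0}$. So a function is smooth exactly when it belongs to every $\mathbb W^j$.

Define
$$\mathcal L=M^{-1/2}\mathcal NM^{1/2}=\mathcal N+\mathcal B,\qquad \mathcal B=-m\partial_y-\tfrac12(\partial_ym)-\tfrac14m^2 .$$
Both $\mathcal B$ and its formal adjoint $\mathcal B^*$ map $\mathbb W^{j+1}$ boundedly into $\mathbb W^j$. For $\lambda\ge1$, the operator $(\lambda+\mathcal N)^{-1}:\mathbb W^0\to\mathbb W^1$ has norm at most $\lambda^{-1/2}$.

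For large $\lambda$, a Neumann series shows that $\lambda+\mathcal L$ and $\lambda+\mathcal L^*$ are isomorphisms from $\mathbb W^2$ onto $\mathbb W^0$, where $\mathcal L^*=\mathcal N+\mathcal B^*$. Their inverses $\mathcal R$ and $\mathcal R^*$ are adjoint to each other, and $\mathcal R:\mathbb W^0\to\mathbb W^1$ has norm at most $2\lambda^{-1/2}$. The identity $\mathcal R=(\lambda+\mathcal N)^{-1}(I-\mathcal B\mathcal R)$ shows by induction that $\mathcal R$ maps $\mathbb W^j$ into $\mathbb W^{j+2}$.

Let
$$\mathcal T_k=\{P(x)M^{-1/2}\varphi_k:\ P\text{ a form of degree }k\}.$$
The space $\mathcal T$ is the closed span of the $\mathcal T_k$. One inclusion follows from expansion (5), and the other from differentiating $\phi(y-x^\top\beta)$ at $\beta=0$. Since $\mathcal L=k$ on $\mathcal T_k$, we obtain
$$\mathcal R\mathcal T\subset\mathcal T,\qquad\text{and hence}\qquad\mathcal R^*\mathcal T^\perp\subset\mathcal T^\perp.\tag{15}$$

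Given $g\in\mathbb W^2$, consider the equation
$$u=\mathcal R\,\Pi\big[(\lambda+\mathcal L^*)g+(\mathcal B-\mathcal B^*)u\big].\tag{16}$$
Fix $\lambda$ so large that the right side is a contraction in $u\in\mathbb W^1$. The solution lies in $\mathcal T\cap\mathbb W^2$, and $\|u\|_{\mathbb W^2}\le C\|g\|_{\mathbb W^2}$. Let $F$ denote the bracket in (16). Then
$$(\lambda+\mathcal L^*)(g-u)=F-(\lambda+\mathcal L)u=F-\Pi F\in\mathcal T^\perp .$$
By (15), $g-u\in\mathcal T^\perp$, so $u=\Pi g$. Thus $\Pi$ is bounded on $\mathbb W^2$, and by interpolation also on $\mathbb W^1$.

Suppose that $\Pi$ preserves $\mathbb W^j$ and $\mathbb W^{j+1}$, and let $g\in\mathbb W^{j+2}$. Then $u\in\mathbb W^{j+1}$, so $F\in\mathbb W^j$, and (16) gives $u\in\mathbb W^{j+2}$. Part (a) follows by induction. ∎

**Proof of (b).** Let $u=\Pi g$. We first approximate $u$ by elements of $\mathcal T_1+\dots+\mathcal T_J$. Define
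$$E_kF=M^{-1/2}\varphi_k\int M^{1/2}\varphi_kF\,dy .$$
This operator is the identity on $\mathcal T_k$ and vanishes on the other $\mathcal T_l$. We have $M^{\pm1}\le Ce^{C|y|}$ and
$$\int e^{ty}\varphi_k^2\,dy=e^{t^2/2}\sum_{j=0}^k\binom kj\frac{t^{2j}}{j!}\le e^{t^2/2+2|t|\sqrt k}.$$
Hence $\|E_k\|\le Ce^{C\sqrt k}$. Since $\mathcal T_k$ is finite-dimensional, $E_k\mathcal T\subset\mathcal T_k$. The coefficient of $E_0u$ is therefore a constant, equal to the $P^*$-mean of $\Pi g$. This mean is zero, because $\mathcal T$ contains the constant functions of $L^2(P^*)$ and $\mathbb Eg=0$.

We have $\langle\mathcal LF,F\rangle\ge-C\|F\|^2$ on $\mathbb W^2$. By the Lumer–Phillips theorem, $-\mathcal L$ generates a strongly continuous semigroup $S_t$. On $\mathcal T$ it equals $\sum_ke^{-kt}E_k$, because both operators are bounded and they agree on each $\mathcal T_k$. By (a), $u$ is in the domain of every power of $\mathcal L$, so $\|(I-S_t)^lu\|\le C_lt^l$ for $t\le1$. Put
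$$u_J=\sum_{k=1}^J\big\{1-(1-e^{-kt})^l\big\}E_ku,\qquad t=J^{-1/3}.$$
Then
$$\|u-u_J\|\le C_lJ^{-l/3}+Cl\sum_{k>J}e^{-k^{2/3}+C\sqrt k}=O(J^{-l/3}).\tag{17}$$

It remains to approximate $u_J$ by a score. As an element of $L^2(P^*)$, it equals
$$\sum_{k=1}^J\frac{P_k(x)H_k(y)\phi(y)}{k!\,f^*},$$
where $P_k$ is a form of degree $k$ with $\|P_k\|_{L^2(\mu)}\le C\sqrt{k!}\,e^{C\sqrt k}$. By Lemma 1, $|P_k|_1\le(CJ)^J$.

Define a linear functional $\Phi$ on polynomials in $\beta$ of degree at most $J^2$ by requiring, identically in $x$,
$$\Phi\big((x^\top\beta)^k\big)=\begin{cases}P_k(x),&1\le k\le J,\\0,&k=0\text{ or }J<k\le J^2.\end{cases}$$
Lemma 1 with $\rho=G^*$ gives
$$|\Phi(P)|\le(CJ)^J|P|_1\le C^{J^2}\int|P|\,dG^*.$$
By the Hahn–Banach theorem, $\Phi(P)=\int Pa\,dG^*$ for some $a$ with $\|a\|_\infty\le C^{J^2}$. In particular, $\int a\,dG^*=0$. By (5), $\mathbb E[a(\beta)\mid z]$ differs from $u_J$ only in terms of degree above $J^2$. Hence
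$$\big\|\mathbb E[a(\beta)\mid z]-u_J\big\|\le C^{J^2}\sum_{k>J^2}C^k/\sqrt{k!}=O(e^{-J}).\tag{18}$$

The constant in the bound on $\|a\|_\infty$ does not depend on $l$. Among all centered functions satisfying that bound, let $a_J$ minimize the distance in (b) to within $e^{-J}$. By (17) and (18), this distance is $O(J^{-l/3})$ for every $l$. ∎
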